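# GLOBAL RICCATI OBSERVERS WITHOUT SWITCHING OR DELAY FOR AFFINELY OBSERVABLE NONLINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $C^1$ systems with linear output we study a modified extended Kalman filter whose process covariance bounds its own linearization remainder. We prove that its covariance can be made arbitrarily small on every time interval if and only if a geometric condition, called affine observability, holds on every interval. This yields a global causal observer without switching for multi-output triangular systems with state-dependent couplings. The solutions must be forward complete and form a $\sigma$-compact family, and the couplings need be simultaneously nonsingular only at some arbitrarily large times. For bounded, persistently excited solutions with uniformly continuous inputs, a bounded gain suffices. For classes of systems with a given linear structure and arbitrary Lipschitz nonlinearities, with locally square integrable moduli, the construction is complete: the class admits linear output injections with any decay rate, and overshoot arbitrarily close to one, if and only if all its members are instantaneously observable.

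**Mathematics Subject Classifications.** 93B07, 93B53, 93C10

## I. INTRODUCTION

In the Lyapunov approach to observer design initiated by Tsinias [18], one looks for a quadratic form that decreases along the error dynamics whenever the output error vanishes. Boskos and Tsinias [4] constructed such a form, one coordinate at a time, for forward complete single-output triangular systems whose output-dependent couplings are nonzero almost everywhere. Their observer is a switching sequence of systems, and it uses future output values unless the couplings never vanish. Delayed and hybrid estimators under weaker excitation were obtained in [17], [19].

Two questions underlie these works. For which systems does the quadratic form exist? Can it be generated on line by one differential equation? The classical alternatives do not settle them. High-gain observers [3], [8], [9] and the high-gain extended Kalman filter [6] are scaled to a particular normal form. Their extension to signal-dependent couplings [2] needs a Gramian bound on all short windows, which already fails for the coupling $\sin t$. The convergence theorems of [12], [14] for the extended Kalman filter are local. The general observer of [1] requires solving a partial differential equation and inverting its solution.

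The main idea of the present work is to let the nonlinearity determine the process covariance of a Kalman filter. A direction receives process noise only as long as the corresponding component of the dynamics is not affine on the current uncertainty ellipsoid. As the ellipsoid flattens, further components become affine on it and begin to act as exact measurements. The filter therefore finds the order in which the state can be recovered, and the necessary time scales, by itself.

We consider systems of the form

$$\dot x=f(u,x),\qquad y=H(u)x,\qquad (u,x)\in\mathbb R^m\times\mathbb R^n,\quad y\in\mathbb R^k, \tag{1.1}$$

where $u(\cdot)$ is a known continuous signal. Time-varying systems correspond to $u(t)=t$. The map $f$, its Jacobian $Df$ with respect to $x$, and $H$ are continuous, and $H(u)\ne0$ for all $u$.

In Section II we define the observer for the general case (1.1), characterize when its covariance collapses on every interval (Theorem 2.1), and give a condition for global convergence (Theorem 2.2). In Section III we treat classes of systems

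$$\dot x=A(t)x+\sum_{j=1}^N G_j(t)\varphi_j(t,S_j(t)x),\qquad y=H(t)x, \tag{1.2}$$

with fixed continuous matrices and arbitrary Lipschitz $\varphi_j$. We show that instantaneous observability of the class is necessary and sufficient for the Lyapunov inequality of [4] to be solvable at all rates (Theorem 3.1 and Remark 3.1). For constant matrices, Corollary 3.1 gives a multi-output counterpart, for these classes, of the single-output theorems of [7], [8].

In Section IV we apply the general result to triangular systems

$$C_j(u,\bar x_j)\,\dot{\bar x}_j=g_j(u,\bar x_j)+a_j(u,\bar x_j)x_{j+1},\quad j=1,\dots,l-1,\qquad y=x_1, \tag{1.3}$$

where $x=(x_1,\dots,x_l)$ is split into blocks and $\bar x_j:=(x_1,\dots,x_j)$. For a $\sigma$-compact set of initial states, Theorem 4.1 removes both the switching and the noncausality from [4, Proposition 4.1]. It also allows several outputs and couplings that depend on unmeasured states. Finally, Section V provides observers with bounded gain.

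Several ingredients are known. Treating the linearization remainder as process noise comes from set-membership filtering [15]. Covariance inflation and projection in the covariance metric are standard [14], [16]. The Riccati equation of Section III is of the type studied by Wonham [21]. Subspace conditions like that of Corollary 3.1 occur in [20] for the dual, time-invariant problem of stabilization under arbitrarily large multiplicative perturbations. The link between singular Riccati limits and weakly unobservable subspaces is classical for linear time-invariant systems [10]. The new step here is to identify that limit when the coefficients are merely continuous and depend nonlinearly on the filter's own state.

The results have three restrictions. They do not cover the merely detectable composite systems of [4] or the non-affine couplings of [5]. The delayed observers of [4], [17] do not need our $\sigma$-compactness assumption. Our gain thresholds come from compactness and are not explicit, although Theorem 5.1(ii) finds a sufficient gain on line.

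*Notations and Definitions*

A prime denotes transposition, $|\cdot|$ is the Euclidean or the induced norm, and $B_R$ is the closed ball of radius $R$ centered at zero. Inequalities between symmetric matrices refer to their quadratic forms. All intervals have positive length. By a *curve* we mean an absolutely continuous function with square integrable derivative.

For $X>0$ put $|v|_X^2:=v'X^{-1}v$. Writing $v_\nu=X_\nu^{1/2}\eta_\nu$, one sees that

$$X_\nu\to X,\quad v_\nu\to v,\quad \sup_\nu|v_\nu|_{X_\nu}<\infty\quad\Longrightarrow\quad v\in\operatorname{Im}X. \tag{1.4}$$

A *process* is a pair $(u,x)$ consisting of a continuous signal and a corresponding solution of (1.1). Sets of processes carry the topology of uniform convergence on compact intervals. For a subspace $V\subset\mathbb R^n$ define

$$r(u,\zeta,\xi):=f(u,\xi)-f(u,\zeta)-Df(u,\zeta)(\xi-\zeta),$$

$$\mathcal C(u,x,V):=\operatorname{span}\{r(u,x,x+v):v\in V\}.$$

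Thus $p\perp\mathcal C(u,x,V)$ exactly when $p'f(u,\cdot)$ is affine on $x+V$.

**Definition 1.1.** *Let $A(\cdot)$, $H(\cdot)$ be continuous on $[a,b]$, and let a subspace $\mathcal C(t,V)$ be assigned to each time $t$ and subspace $V$. A family of nonzero subspaces $V(t)$, $t\in[a,b]$, is* blind *for $(A,H,\mathcal C)$ if for every $s\in(a,b]$ and $v\in V(s)$ there is a curve $e$ on $[a,s]$ with*

$$e(s)=v;\qquad e(t)\in V(t)\ \text{ and }\ H(t)e(t)=0\quad\text{for all }t; \tag{1.5a}$$

$$\dot e(t)-A(t)e(t)\in\mathcal C(t,V(t))\quad\text{for almost all }t. \tag{1.5b}$$

*A process $(u,x)$ is* affinely observable *on $[a,b]$ if there is no blind family for the triple $Df(u(t),x(t))$, $H(u(t))$, $\mathcal C(u(t),x(t),\cdot)$.*

**Remark 1.1.** The restriction of a blind family to a subinterval is blind. Hence affine observability on a subinterval implies it on the whole interval. For linear systems $\mathcal C=\{0\}$, and the notion is ordinary observability on $[a,b]$. An observable nonlinear system need not have the property: for $\dot x_1=x_2+x_2^3$, $\dot x_2=0$, $y=x_1$, the $x_2$-axis is blind.

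**Remark 1.2.** On some subinterval, a blind family has a *frame*. By this we mean a matrix curve $E$ of full column rank such that $\operatorname{Im}E(t)=V(t)$, $HE=0$, and the columns of $E$ satisfy (1.5b). Indeed, take $s$ at which $\dim V$ is maximal over $(a,b]$ and extend a basis of $V(s)$ by (1.5). The curves stay independent near $s$, and they span $V(t)$ by maximality.

## II. THE GENERAL CASE

The process covariance of the observer is supplied by the following fact, proved in the Appendix.

**Fact I.** *There is a continuous map $Q=Q(u,R,\zeta,X)\ge0$, defined for $R>0$, $\zeta\in B_R$, $X>0$ and locally Lipschitz in $(\zeta,X)$, with the following properties.*

**Q1** *$(p'r(u,\zeta,\xi))^2\le p'Qp\,|\xi-\zeta|_X^2$ for all $\xi\in B_R$ and $p\in\mathbb R^n$.*

**Q2** *The ratio $|Q|/|X|$ is bounded when $(u,R)$ ranges over a compact set.*

**Q3** *If $(u_\nu,\zeta_\nu,X_\nu)\to(u,\zeta,X)$, where $X$ is singular, and $p'f(u,\cdot)$ is affine on $\zeta+\operatorname{Im}X$, then $p'Q(u_\nu,R,\zeta_\nu,X_\nu)p\to0$.*

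*If $f$ is a polynomial of degree at most $\kappa$ in $x$, one may take*

$$Q=(\kappa-1)\sum_{i=2}^{\kappa} i\,(2R)^{2i-2}\,F_i\Sigma_i^{-1}F_i', \tag{2.1}$$

*where $F_i:=D^if(u,\zeta)/i!\in\mathbb R^{n\times n^i}$ and $\Sigma_i$ is the Kronecker sum of $i$ copies of $X^{-1}$.*

Fix any such $Q$. Given continuous scalar functions $R(t)>0$ and $\rho(t)\ge0$, the observer is

$$\dot z=f(u,\zeta)+A(z-\zeta)+\rho XH'(y-Hz)-\mu X(z-\zeta), \tag{2.2a}$$

$$\dot X=AX+XA'+2X+Q(u,R,\zeta,X)-\rho XH'HX-\mu X^2, \tag{2.2b}$$

where $H:=H(u)$, $A:=Df(u,\zeta)$ and

$$\zeta:=\operatorname*{argmin}_{\xi\in B_R}|\xi-z|_X,\qquad \mu:=\frac{\min\{1,\max\{0,\operatorname{tr}X-1\}\}}{4R^2}. \tag{2.3}$$

The initial values $z\in\mathbb R^n$ and $X>0$ are arbitrary. As long as $z\in B_R$ and $\operatorname{tr}X\le1$, system (2.2) is the extended Kalman filter with process covariance $2X+Q$ and output weight $\rho$. The inverse $P:=X^{-1}$ satisfies

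$$\dot P=-PA-A'P-2P-PQP+\rho H'H+\mu I. \tag{2.4}$$

We write $e:=x-z$ and $W:=e'Pe$, so that $|e|^2\le|X|W$. In Lemma 2.1 and Proposition 2.2 the measurement is $y=Hx+\omega$, with bounded measurable noise $\omega$. Elsewhere $\omega=0$ unless stated otherwise.

**Lemma 2.1.** *For every process on $[a,b]$ and every initial value at time $a$, system (2.2) has a unique solution on $[a,b]$, and $X(t)>0$. There is a constant $c$, depending only on a compact set that contains the values of $(u,R)$, such that*

$$|X(t)|\le\exp(c(t-s))\,|X(s)|,\qquad a\le s\le t; \tag{2.5a}$$

$$|X(t)|\le c+\frac{c}{t-a},\qquad t>a. \tag{2.5b}$$

*On any interval where $|x|\le R$, we have $|x-\zeta|_X^2\le W$ and, almost everywhere,*

$$\dot W\le-W+4R^2\mu+\rho|\omega|^2\le -W+1+\rho|\omega|^2. \tag{2.6}$$

**Proof.** The projection $\zeta$ is characterized by $(\zeta-z)'P(\xi-\zeta)\ge0$ for all $\xi\in B_R$. Adding two such inequalities shows that it is locally Lipschitz in $(z,X)$, and by scaling in $R$ as well. Hence local solutions exist and are unique.

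Since $\zeta\in B_R$, the matrix $A$ is bounded. By Q2 we get $\dot X\le c|X|I$, and Gronwall's inequality gives (2.5a). In the same way (2.4) bounds $P$ on bounded intervals. The right side of (2.2a) then grows at most linearly in $z$, so the solution extends to $[a,b]$.

Whenever $\theta:=\operatorname{tr}X\ge2$, we have $\dot\theta\le c_1\theta-\theta^2/c_2$, where $c_2:=4n\max R^2$ and $c_1$ is a constant of the same kind as $c$. The function $2+c_2(c_1+1/(t-a))$ is a strict supersolution of this inequality. This gives (2.5b), after enlarging $c$.

Now let $|x|\le R$. Projection onto a convex set is nonexpansive, so $|x-\zeta|_X^2\le W$. With $r:=r(u,\zeta,x)$, the error equation is

$$\dot e=Ae+r-\rho XH'(He+\omega)+\mu X(z-\zeta).$$

Together with (2.4) it yields

$$\dot W=-2W+\big(2e'Pr-e'PQPe\big)+\rho\big(|\omega|^2-|He+\omega|^2\big)+\mu\big(|x-\zeta|^2-|z-\zeta|^2\big).$$

By Q1 with $p=Pe$, the first bracket is at most $|x-\zeta|_X^2\le W$. Since $|x-\zeta|\le2R$, (2.6) follows. ∎

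It remains to find out when $X$ becomes small. We first establish a preliminary result on sequences of Riccati inequalities. No convergence of $A_\nu$ is assumed, because the estimate at which the system is linearized may oscillate as the gain grows.

**Proposition 2.1.** *On $[a,b]$, let $A_\nu$, $H_\nu$ and $Q_\nu\ge0$ be continuous and let $X_\nu>0$ be $C^1$. Assume that $A_\nu,Q_\nu,X_\nu$ are uniformly bounded, that $H_\nu\to H$ uniformly, and that for some constants $\rho_\nu\to\infty$*

$$\dot X_\nu\le A_\nu X_\nu+X_\nu A_\nu'+2X_\nu+Q_\nu-\rho_\nu X_\nu H_\nu'H_\nu X_\nu. \tag{2.7}$$

(i) *Along a subsequence, $X_\nu(t)$ converges to a limit $X(t)$ for every $t$. For $t>a$ the space $V(t):=\operatorname{Im}X(t)$ lies in $\ker H(t)$.*

(ii) *Let $A(\cdot)$ be continuous, and let $\Pi(\cdot)$ be a measurable family of orthogonal projections such that, along this subsequence,*

$$\Pi Q_\nu\Pi\to0\quad\text{and}\quad\Pi(A_\nu-A)X\to0\qquad\text{at every }t\in(a,b]. \tag{2.8}$$

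*Then for every $s\in(a,b]$ and $v\in V(s)$ there is a curve $e$ on $[a,s]$ that satisfies (1.5a) and $\Pi(\dot e-Ae)=0$ almost everywhere.*

**Proof.** By (2.7), $\dot X_\nu\le cI$ for some $c$. Thus for each $p$ the functions $p'X_\nu(t)p-c|p|^2t$ are nonincreasing and uniformly bounded. Helly's selection theorem and polarization give the convergent subsequence.

Fix $s\in(a,b]$ and $v=X(s)\eta$. Put $P_\nu:=X_\nu^{-1}$ and solve backwards on $[a,s]$ the linear equation

$$\dot e_\nu=A_\nu e_\nu+Q_\nu^{1/2}w_\nu,\qquad w_\nu:=Q_\nu^{1/2}P_\nu e_\nu,\qquad e_\nu(s)=X_\nu(s)\eta. \tag{2.9}$$

Inequality (2.7) is equivalent to

$$\dot P_\nu\ge-P_\nu A_\nu-A_\nu'P_\nu-2P_\nu-P_\nu Q_\nu P_\nu+\rho_\nu H_\nu'H_\nu .$$

Hence $W_\nu:=e_\nu'P_\nu e_\nu$ satisfies $\dot W_\nu+2W_\nu\ge|w_\nu|^2+\rho_\nu|H_\nu e_\nu|^2$. Integration gives, for $a\le t\le s$,

$$W_\nu(t)+\int_t^s\big(|w_\nu|^2+\rho_\nu|H_\nu e_\nu|^2\big)\,d\tau\le\exp(2(b-a))\,\eta'X_\nu(s)\eta. \tag{2.10}$$

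The right side is bounded in $\nu$. Since $|e_\nu|^2\le|X_\nu|W_\nu$, the $e_\nu$ are uniformly bounded, and by (2.9) their derivatives are bounded in $L^2$. Along a further subsequence, $e_\nu\to e$ uniformly and $\dot e_\nu\to\dot e$ weakly in $L^2$.

Clearly $e(s)=v$. From (2.10) and (1.4) we get $e(t)\in V(t)$ for all $t$. Since $\rho_\nu\to\infty$, (2.10) also gives $He\equiv0$. This proves (1.5a). In particular $H(s)v=0$, which completes (i).

For (ii), write

$$\Pi(\dot e_\nu-Ae_\nu)=\Pi(A_\nu-A)e+\Pi(A_\nu-A)(e_\nu-e)+\Pi Q_\nu^{1/2}w_\nu .$$

The first two terms are bounded and tend to zero on $(a,s]$, because $e(t)\in\operatorname{Im}X(t)$. By (2.8) and dominated convergence, $\Pi Q_\nu^{1/2}\to0$ in $L^2$, so the last term tends to zero in $L^1$. The left side converges weakly to $\Pi(\dot e-Ae)$, which therefore vanishes. ∎

**Proposition 2.2.** *Let $\mathcal K$ be a compact set of processes on $[a,b]$, all affinely observable on $[a,b]$, and fix $R(\cdot)$. For all $\beta,\delta>0$ there is $\rho_0>0$ with the following property. Let $(u,x)$ be a process within distance $1/\rho_0$ of $\mathcal K$, and suppose that a corresponding solution of (2.2) satisfies*

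$$|X(a)|\le\beta;\qquad |x|\le R,\quad W\le\beta,\quad\rho\ge\rho_0\quad\text{on }[a,b].$$

*Then $|X(b)|\le\delta$.*

**Proof.** Otherwise there is a counterexample for each $\rho_0=\nu\in\mathbb N$, whose data we index by $\nu$. We may assume that $(u_\nu,x_\nu)\to(u,x)\in\mathcal K$. Put

$$A_\nu:=Df(u_\nu,\zeta_\nu),\qquad H_\nu:=H(u_\nu),\qquad Q_\nu:=Q(u_\nu,R,\zeta_\nu,X_\nu).$$

By (2.2b), (2.5a) and Q2, the assumptions of Proposition 2.1 hold with the constants $\rho_\nu=\nu$. Let $X(t)$ and $V(t)$ be the resulting limits. Since $|X(b)|\ge\delta$, estimate (2.5a) shows that every $V(t)$ is nonzero. Since $H(u(t))\neq0$, the matrix $X(t)$ is singular for $t>a$.

Let $\Pi(t)$ be the orthogonal projection onto $\mathcal C(u(t),x(t),V(t))^\perp$. It is measurable, because $\mathcal C(u(t),x(t),V(t))$ is spanned by the countably many measurable vectors $r(u(t),x(t),x(t)+X(t)\eta)$, $\eta\in\mathbb Q^n$.

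We verify (2.8) with $A:=Df(u,x)$. Fix $t>a$ and $p\in\operatorname{Im}\Pi(t)$, and omit $t$ from the notation. Consider any subsequence along which $\zeta_\nu$ has a limit $\zeta$. Lemma 2.1 gives $|x_\nu-\zeta_\nu|^2_{X_\nu}\le\beta$, so $\zeta\in x+V$ by (1.4). The function $p'f(u,\cdot)$ is affine on $x+V=\zeta+V$. Therefore $p'Q_\nu p\to0$ by Q3, and

$$p'(A_\nu-A)X\to p'\big(Df(u,\zeta)-Df(u,x)\big)X=0.$$

The sequence $\zeta_\nu$ is bounded, so both limits hold along the whole sequence. This is (2.8).

By Proposition 2.1(ii), the family $V(\cdot)$ is blind for $(u,x)$, a contradiction. ∎

The next theorem shows that affine observability is the exact condition for the covariance to collapse on every interval.

**Theorem 2.1.** *For a process $(u,x)$ on $[a,b]$ the following are equivalent.*

(i) *The process is affinely observable on every subinterval.*

(ii) *For every subinterval $[\bar a,\bar b]$, every positive constant $R\ge\max|x|$ and every initial value at time $\bar a$, the solution of (2.2) with constant $\rho$ satisfies $X(\bar b)\to0$ as $\rho\to\infty$.*

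*If they hold, then also $z(\bar b)\to x(\bar b)$ in* (ii).

**Proof.** By (2.6), $W\le\max\{1,W(\bar a)\}$ for every $\rho$. Hence (i) implies (ii) by Proposition 2.2, and the last assertion follows from $|e|^2\le|X|W$.

Suppose that (i) fails. By Remark 1.2 there is a subinterval carrying a blind family $V$ with a frame $E$. The space $\mathcal C(t):=\mathcal C(u(t),x(t),V(t))$ is spanned by the continuous vectors $r(u,x,x+E\eta)$, where $\eta$ is constant. Choose a time at which $\dim\mathcal C(t)$ is maximal, and a basis $r_i:=r(u,x,x+E\eta_i)$ of $\mathcal C(t)$ at that time. It remains a basis on some subinterval $[\bar a,\bar b]$. There (1.5b) gives

$$\dot E=Df(u,x)E+\sum_i r_ic_i',\qquad HE=0,$$

with square integrable vectors $c_i$. The sum may be empty.

Take $R$ so large that $x$ and all $x+E\eta_i$ stay in $B_R$. Start the observer from $z(\bar a)=x(\bar a)$, $X(\bar a)=I$. By uniqueness, $z\equiv\zeta\equiv x$. Put $U:=\operatorname{tr}(E'PE)$ and $\Theta:=\operatorname{tr}(E'PQPE)$. By (2.4),

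$$\dot U=2\sum_i r_i'PEc_i-\Theta-2U+\mu\operatorname{tr}(E'E).$$

Property Q1 with $p=PEc_i$ gives $|r_i'PEc_i|\le|c_i||\eta_i|\sqrt{\Theta U}$. Consequently

$$\dot U\le\Big(\sum_i|c_i||\eta_i|\Big)^2U+\frac{\operatorname{tr}(E'E)}{4R^2},$$

and $U(\bar b)$ is bounded independently of $\rho$. Since $\operatorname{tr}(E'E)\le|X|U$, the norm $|X(\bar b)|$ stays away from zero. Thus (ii) fails. ∎

We now pass to global estimation for a family $\mathcal F$ of processes on $[0,\infty)$, which need not be bounded. We make the following hypothesis.

**A1** *There are compact sets $\mathcal F_1\subset\mathcal F_2\subset\cdots$ with union $\mathcal F$, and times $0=T_0<T_1<\cdots$ tending to infinity, such that every process in $\mathcal F_i$ is affinely observable on $[T_i,T_{i+1}]$.*

**Theorem 2.2.** *Assume A1, and let $\varepsilon(\cdot)$ be any positive continuous function on $[0,\infty)$. Then there are continuous functions $R(\cdot)$ and $\rho_*(\cdot)$ such that the following holds for every continuous $\rho\ge\rho_*$. For every process in $\mathcal F$, and every initial time and initial value of (2.2),*

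$$|x(t)-z(t)|\le\varepsilon(t)\quad\text{for all sufficiently large }t. \tag{2.11}$$

**Proof.** Choose a positive continuous $R$ such that $|x|\le R$ on $[T_i,T_{i+1}]$ for all processes in $\mathcal F_i$, $i\ge1$. Let $c_i$ be the constant of Lemma 2.1 for the processes of $\mathcal F_i$ on $[T_{i-1},T_{i+2}]$, and put

$$\beta_i:=2+c_i+\frac{c_i}{T_i-T_{i-1}},\qquad \delta_i:=\frac12\exp\big(-c_i(T_{i+2}-T_{i+1})\big)\min_{[T_{i+1},T_{i+2}]}\varepsilon^2 .$$

Let $\rho_i$ be the threshold that Proposition 2.2 assigns to $\beta_i$, $\delta_i$ and the restrictions of $\mathcal F_i$ to $[T_i,T_{i+1}]$. Take any continuous $\rho_*\ge0$ with $\rho_*\ge\rho_i$ on $[T_i,T_{i+1}]$ for all $i\ge1$.

A given process belongs to $\mathcal F_i$ for all large $i$. Hence eventually $|x|\le R$, and by (2.6) eventually $W\le2$. For large $i$, (2.5b) gives $|X(T_i)|\le\beta_i$, so $|X(T_{i+1})|\le\delta_i$. By (2.5a), $|X|\le\varepsilon^2/2$ on $[T_{i+1},T_{i+2}]$. Now (2.11) follows from $|e|^2\le|X|W$. ∎

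## III. APPLICATION TO STRUCTURED SYSTEMS (1.2)

In this section $A,G_j,S_j,H$ are arbitrary continuous matrices on $[0,\infty)$. No differentiability or rank condition is imposed, and $H$ may vanish. A *member* of the class (1.2) is obtained by choosing maps $\varphi_j$, measurable in $t$ and with $\varphi_j(\cdot,0)$ locally integrable, such that

$$|\varphi_j(t,v)-\varphi_j(t,\bar v)|\le\ell(t)|v-\bar v|\qquad\text{for some }\ell\in L^2_{\rm loc}.$$

A member is *instantaneously observable* if any two of its solutions that have the same output on an interval coincide on that interval. We consider Luenberger observers

$$\dot z=Az+\sum_jG_j\varphi_j(t,S_jz)+K(t)(y-Hz). \tag{3.1}$$

Here the counterpart of (2.2b) is explicit, and it involves neither the estimate nor the nonlinearities:

$$\dot X=AX+XA'+\sum_j\operatorname{tr}(S_jXS_j')\,G_jG_j'-\rho XH'HX,\qquad X(t_0)=I. \tag{3.2}$$

As in Lemma 2.1, its solution exists, is positive definite, and satisfies (2.5a) on compact intervals with $c$ independent of $\rho\ge0$.

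**Theorem 3.1.** *The following are equivalent.*

(i) *Every member of the class (1.2) is instantaneously observable.*

(ii) *For every $t_0\ge0$, $L>1$ and continuous function $d$ there is a continuous $\rho\ge0$ for which the solution of (3.2) satisfies*

$$|X(t)|\le L^2\exp\Big(-2\int_{t_0}^td(\tau)\,d\tau\Big),\qquad t\ge t_0. \tag{3.3}$$

(iii) *For every $t_0\ge0$, $L>1$ and continuous function $d$ there is a continuous gain $K$ such that, for every member and all initial states, the error of (3.1) satisfies*

$$|e(t)|\le L\,|e(t_0)|\exp\int_{t_0}^t\Big(\frac N2\ell^2(\tau)-d(\tau)\Big)d\tau,\qquad t\ge t_0. \tag{3.4}$$

*In* (iii) *one may take $K=\rho XH'$.*

**Proof.** (i) ⇒ (ii). We first establish the following claim.

**Claim:** For every interval $[a,b]$ and all $\beta,\delta>0$ there is $\rho_0$ such that a positive definite solution of the differential equation in (3.2) satisfies $|X(b)|\le\delta$ whenever $|X(a)|\le\beta$ and $\rho\ge\rho_0$ on $[a,b]$.

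Suppose not, and apply Proposition 2.1 to a sequence of counterexamples, with $A_\nu:=A$ and $Q_\nu:=\sum_j\operatorname{tr}(S_jX_\nu S_j')G_jG_j'$. The spaces $V(t)$ are nonzero by (2.5a). The matrices $Q_\nu(t)$ converge to a matrix with image $\mathcal G(t,V(t))$, where

$$\mathcal G(t,V):=\sum_{j:\ S_j(t)V\ne\{0\}}\operatorname{Im}G_j(t). \tag{3.5}$$

Let $\Pi(t)$ be the projection onto the kernel of this limit. Then (2.8) holds, so $V(\cdot)$ is blind for $(A,H,\mathcal G)$. Let $E$ be a frame on a subinterval.

We shrink this subinterval three times. First, we arrange that each $S_jE$ vanishes either identically or nowhere, and we let $J$ be the set of indices of the second kind. Second, we arrange that the block matrix $G:=(G_j)_{j\in J}$ has constant rank, so that its pseudoinverse is continuous. Third, we choose $\eta\ne0$ such that $S_jE\eta\ne0$ for all $j\in J$ at one time, and we arrange that this holds throughout.

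For $e:=E\eta$, relation (1.5b) now gives $\dot e=Ae+\sum_{j\in J}G_jw_j$ with $w_j\in L^2$. On our subinterval and for $j\in J$ define

$$\varphi_j(t,v):=\frac{(S_je)'v}{|S_je|^2}\,w_j,$$

and put $\varphi_j:=0$ in all other cases. This is a member of the class. On the subinterval, $e$ and $0$ are distinct solutions of it with the same output. This contradicts (i) and proves the Claim.

Since $L>1$, estimate (2.5a) provides $h>0$ such that (3.3) holds on $[t_0,t_0+h]$ for every $\rho$. Put $T_i:=t_0+ih$. Each $|X(T_i)|$ has a bound independent of $\rho$. By the Claim, a sufficiently large $\rho$ on $[T_i,T_{i+1}]$ makes $|X(T_{i+1})|$ so small that (2.5a) gives (3.3) on $[T_{i+1},T_{i+2}]$. Any continuous $\rho$ that meets these requirements for all $i\ge0$ satisfies (ii).

(ii) ⇒ (iii). Put $P:=X^{-1}$ and $\sigma_j:=\operatorname{tr}(S_jXS_j')$, so that $|S_je|^2\le\sigma_j\,e'Pe$. If $|w_j|\le\ell|S_je|$, then

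$$2e'PG_jw_j-\sigma_j|G_j'Pe|^2\le\ell^2e'Pe .$$

Hence, for all such $e$ and $w_j$, equation (3.2) gives

$$e'\dot Pe+2e'P\Big(Ae+\sum_jG_jw_j\Big)\le N\ell^2e'Pe+\rho|He|^2. \tag{3.6}$$

With $K=\rho XH'$, the error of (3.1) therefore satisfies $\frac d{dt}(e'Pe)\le N\ell^2e'Pe$. Together with $P(t_0)=I$ and (3.3), this gives (3.4).

(iii) ⇒ (i). Let two solutions of a member have the same output on $[t_0,t_1]$. On this interval the second one solves (3.1), driven by the output of the first, for every $K$. Apply (3.4) with a constant $d$ and let $d\to\infty$. The solutions coincide on $(t_0,t_1]$, and by continuity at $t_0$. ∎

**Remark 3.1.** Let $\bar P:=L^2\exp(-2\int_{t_0}^td)\,X^{-1}$. By (3.3) and (3.6) we have $\bar P\ge I$, $|\bar P(t_0)|=L^2$ and

$$e'\bar P\Big(Ae+\sum_jG_jw_j\Big)+\frac12e'\dot{\bar P}e\le-\Big(d-\frac N2\ell^2\Big)e'\bar Pe$$

for $e\in\ker H$ and $|w_j|\le\ell|S_je|$. This is the inequality in Hypothesis A2 of [4]. Conversely, its solvability for all $t_0$ and $d$ gives (3.4) for the difference of two solutions with equal outputs, and hence (i). For the classes (1.2), that sufficient condition, required at all rates, is therefore equivalent to instantaneous observability.

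For constant matrices the condition is decided by linear algebra. Write $\mathcal G(V)$ for the space (3.5) and define

$$V_0:=\ker H,\qquad V_{i+1}:=\{v\in V_i:\ Av\in V_i+\mathcal G(V_i)\}. \tag{3.7}$$

**Corollary 3.1.** *If $A,G_j,S_j,H$ are constant, then the statements of Theorem 3.1 are equivalent to each of the following.*

(iv) *$V_n=\{0\}$.*

(v) *For all constants $\ell,d>0$ there are constant matrices $P>0$ and $K$ such that*

$$e'P\Big((A-KH)e+\sum_jG_jw_j\Big)\le-d\,e'Pe\qquad\text{whenever }|w_j|\le\ell|S_je|\text{ for all }j. \tag{3.8}$$

**Proof.** (iv) ⇒ (i). Let $e$ be the difference of two solutions with equal outputs on an interval, and let $V$ be the span of its values there. Then $V\subset\ker H$. The equation for $e$ gives $Ae\in V+\mathcal G(V)$ almost everywhere, hence everywhere. By induction $V\subset V_i$ for all $i$, so $e=0$.

(i) ⇒ (v). Put $\lambda:=N\ell^2+2d$ and $t_0:=0$. By the Claim there is a constant $\rho$ with $X(1)\le\exp(-\lambda)I$. Then $Y(t):=\exp(-\lambda t)X(t)^{-1}$ satisfies $Y(1)\ge Y(0)$. By (3.6), for fixed $e$ and $w_j$ as in (3.8),

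$$e'\dot Ye+2e'Y\Big(Ae+\sum_jG_jw_j\Big)\le-2d\,e'Ye+\rho|He|^2 .$$

Integration over $[0,1]$ gives (3.8) with $P:=\int_0^1Y\,dt$ and $K:=\rho P^{-1}H'$.

(v) ⇒ (iv). Suppose that $V:=V_n\ne\{0\}$. Then the sequence (3.7) has become stationary, so $AV\subset V+\mathcal G(V)$. Choose a basis $(v_i)$ of $V$ such that $S_jv_i\ne0$ whenever $S_jV\ne\{0\}$. There are then $\ell>0$, vectors $w_{ij}$ with $|w_{ij}|\le\ell|S_jv_i|$, and a matrix $\Lambda$ such that

$$Av_i+\sum_jG_jw_{ij}=\sum_h\Lambda_{hi}v_h .$$

Apply (3.8) to each $v_i$, use $Hv_i=0$, and sum over $i$. For the positive definite matrix $\tilde P:=(v_i'Pv_h)$ we obtain $\operatorname{tr}(\tilde P\Lambda)\le-d\operatorname{tr}\tilde P$. This is impossible for $d>|\Lambda|$. ∎

## IV. TRIANGULAR SYSTEMS

We return to (1.1) and assume that it has the form (1.3). Precisely, $y=x_1$, and for $j=1,\dots,l-1$ the first $j$ blocks $\bar f_j$ of $f$ satisfy

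$$C_j(u,\bar x_j)\bar f_j(u,x)=g_j(u,\bar x_j)+a_j(u,\bar x_j)x_{j+1} \tag{4.1}$$

for some continuous matrices $C_j,a_j$ and vectors $g_j$. Nothing else is required of $f$. The triangular systems of [4] are those with scalar blocks, $C_j=(0,\dots,0,1)$, and $a_j$ depending on $(t,x_1)$ only.

We call a time *regular* for a process if all the matrices $a_j(u(t),\bar x_j(t))$ have full column rank at that time.

**Proposition 4.1.** *A process of (1.3) is affinely observable on every compact interval that contains a regular time.*

**Proof.** By continuity and Remark 1.1, it suffices to consider an interval $[t_1,t_2]$ of regular times. Suppose that $V(\cdot)$ is blind on it. We show by induction on $j$ that $\bar v_j=0$ for all $v\in V(s)$ and $s\in(t_1,t_2]$. For $j=1$ this follows from (1.5a).

Assume it for some $j<l$. For $t>t_1$, the first $j$ blocks are constant on $x(t)+V(t)$. Let $C_j(t)$ and $a_j(t)$ denote the values along the process. By (4.1), the map $C_j(t)\bar f_j(u(t),\cdot)$ is affine on $x(t)+V(t)$, with linear part $v\mapsto a_j(t)v_{j+1}$. Hence (1.5b) gives

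$$C_j(t)\,\dot{\bar e}_j(t)=a_j(t)\,e_{j+1}(t)\quad\text{almost everywhere}$$

for every curve $e$ as in (1.5). The left side vanishes by the induction hypothesis. Thus $e_{j+1}\equiv0$, and in particular $v_{j+1}=0$.

For $j=l$ we obtain $V(s)=\{0\}$, a contradiction. ∎

**Theorem 4.1.** *Let $\mathcal F$ be a $\sigma$-compact family of processes of (1.3) on $[0,\infty)$, each of which has arbitrarily large regular times. Then the conclusion of Theorem 2.2 holds.*

*In particular, it holds when $u(t)=t$ and the initial states range over a $\sigma$-compact set $M\subset\mathbb R^n$, for instance an open or closed set, provided that every solution from $M$ exists on $[0,\infty)$ and has arbitrarily large regular times.*

**Proof.** Write $\mathcal F$ as an increasing union of compact sets $\mathcal F_i$, and put $T_0:=0$, $T_1:=1$. Suppose that $T_i$ has been chosen. For $T>T_i$, the processes with a regular time in $(T_i,T)$ form an open set. These sets increase with $T$ and cover $\mathcal F_i$, so one of them, with $T=:T_{i+1}\ge T_i+1$, contains $\mathcal F_i$. By Proposition 4.1, Hypothesis A1 holds.

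The last assertion follows from the continuous dependence of solutions on initial states. ∎

**Remark 4.1.** Every class that satisfies Corollary 3.1 has the structure (4.1), with constant $C_j$ and constant $a_j$ of full column rank. Choose linear coordinates in which $V_{j-1}=\{\bar x_j=0\}$. Let the rows of $C_j$, extended by zeros, span the annihilator of $V_{j-1}+\mathcal G(V_{j-1})$. The nonlinearities that these rows do not annihilate depend on $\bar x_j$ only, and by (3.7) the kernel of $C_jA$ on $V_{j-1}$ is $V_j$. Thus (1.3) is a normal form for the instantaneously observable classes (1.2) with constant matrices.

**Example 4.1.** Consider the Lorenz 96 model in any dimension $n\ge4$, with three measured sites:

$$\dot\xi_i=(\xi_{i+1}-\xi_{i-2})\xi_{i-1}-\xi_i+F,\quad i\in\mathbb Z/n\mathbb Z,\qquad y=(\xi_1,\xi_2,\xi_3). \tag{4.2}$$

It is forward complete, because $\frac d{dt}|\xi|^2=-2|\xi|^2+2F\sum_i\xi_i$. The equations for $i=3,\dots,n-1$ have the form (4.1), with couplings $\xi_2,\dots,\xi_{n-2}$. These may change sign, and all but the first two are unmeasured.

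Let $M:=\{\xi:\xi_2\cdots\xi_{n-2}\ne0\}$, which is open and has full measure. Solutions are analytic in $t$, so along a solution from $M$ the nonregular times are isolated. By Theorem 4.1, a single observer (2.2), with $Q$ given by (2.1), converges from every initial estimate for every solution starting in $M$.

The accuracy theorems of [13] use two thirds of the sites. On the other hand, they allow noise and use a constant gain, whereas $\rho(t)$ may be unbounded here.

## V. OBSERVERS WITH BOUNDED GAIN

For bounded processes we replace A1 by a uniform hypothesis.

**A1'** *$\mathcal K$ is a compact set of processes on $[0,T]$, all affinely observable on $[0,T]$, and $R$ is a constant with $|x|<R$ for all of them.*

A process on $[0,\infty)$ is *attracted to* $\mathcal K$ if the distance from its segment $(u,x)(t+\cdot)|_{[0,T]}$ to $\mathcal K$ tends to zero as $t\to\infty$.

**Theorem 5.1.** *Under A1' there are constants $\rho_0$ and $\gamma$ such that the following hold for every process attracted to $\mathcal K$ and every initial value of (2.2).*

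(i) *Let $\rho\ge\rho_0$ be constant. For every bounded measurable noise $\omega$,*

$$\limsup_{t\to\infty}|e(t)|\le\gamma\sqrt\rho\,\limsup_{t\to\infty}|\omega(t)| .$$

*If $\omega=0$, then $|e(t)|=O(\exp(-t/2))$.*

(ii) *Let $\omega=0$, and let $\rho$ be generated by $\dot\rho=\mu$ from any $\rho(0)\ge0$. Then $\rho$ has a finite limit and $e(t)\to0$.*

*In both cases the gain $\rho XH'$ is bounded.*

**Proof.** In case (ii), $\rho$ grows at most linearly, so the proof of Lemma 2.1 applies unchanged. In both cases, for all large $t$ we have $|x|\le R$, and $u$ lies in a compact set that depends only on $\mathcal K$. By (2.5b) on the intervals $[t-1,t]$, eventually $|X|\le\beta$, where $\beta\ge2$ depends only on $\mathcal K$ and $R$.

Let $\rho_0$ be given by Proposition 2.2 for this $\beta$ and $\delta:=1/n$. Applying that proposition to the shifted segments, we obtain

$$W\le2\ \text{ and }\ \rho\ge\rho_0\ \text{ for all large }t\quad\Longrightarrow\quad\mu=0\ \text{ for all large }t. \tag{5.1}$$

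(i) Put $\bar\omega:=\limsup|\omega|$. By (2.6), $\limsup W\le1+\rho\bar\omega^2$. If $\rho\bar\omega^2\ge1$, this is at most $2\rho\bar\omega^2$. Otherwise (5.1) applies, and eventually $\dot W\le-W+\rho|\omega|^2$. Both assertions follow, with $\gamma:=\sqrt{2\beta}$.

(ii) By (2.6), eventually $W\le2$. If the nondecreasing function $\rho$ were unbounded, (5.1) would make it eventually constant. Hence $\rho$ has a finite limit, that is, $\mu$ is integrable. The inequality $\dot W\le-W+4R^2\mu$ then gives $W\to0$, and so $e\to0$. ∎

**Corollary 5.1.** *Let $(u,x)$ be a bounded process of (1.3) on $[0,\infty)$, with $u$ uniformly continuous. Assume that for some $T,\alpha>0$, every interval of length $T$ contains a time at which $a_j'a_j\ge\alpha I$ for all $j$. Then the conclusions of Theorem 5.1 hold for this process with any constant $R>\sup|x|$. The observer in* (ii) *requires no knowledge of $T$ or $\alpha$.*

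**Proof.** Let $\mathcal K$ be the closure of the set of segments of length $T$ of the process. It is compact by the Arzelà–Ascoli theorem. Its elements are processes, and each has a time at which $a_j'a_j\ge\alpha I$ for all $j$. By Proposition 4.1, Hypothesis A1' holds. ∎

**Example 5.1.** Consider

$$\dot x_1=-x_1+x_2\sin t,\qquad \dot x_2=x_2-x_2^3+x_3\cos t,\qquad \dot x_3=x_3-x_3^3+\sin(x_1x_2),$$

with $y=x_1$ and $u=(\cos t,\sin t)$. Both couplings vanish periodically, so the causal result [4, Proposition 5.5] does not apply.

The cube $[-2,2]^3$ is forward invariant and attracts all solutions. Let $\mathcal K$ consist of the processes on $[0,2\pi]$ that start in the cube, with $u$ having arbitrary phase. Each has a regular time, so A1' holds with $R=4$. By Theorem 5.1, one constant $\rho$ gives exponential convergence for all initial states of the system and the observer, with a linear asymptotic gain from the measurement noise to the error.

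## APPENDIX

**Proof of Fact I.** Since $Df$ is continuous, the quotient $r(u,\zeta,\xi)/|\xi-\zeta|_X$, extended by zero at $\xi=\zeta$, is continuous in all its arguments. For $\pi=(u,R,\zeta,X)$ with $R>0$, $\zeta\in\mathbb R^n$ and $X>0$, define

$$q_\pi(p):=\max_{\xi\in B_R}\frac{(p'r(u,\zeta,\xi))^2}{|\xi-\zeta|_X^2},\qquad \|p\|_\pi^2:=q_\pi(p)+\lambda_{\min}(X)|p|^2 .$$

Then $\|\cdot\|_\pi$ is a norm that depends continuously on $\pi$.

By John's theorem [11], for every norm on $\mathbb R^n$ there is a quadratic form lying between its square and $n$ times its square. Doubling this form at a point $\pi_0$, we obtain a constant matrix $Q$ that satisfies

$$\|p\|_\pi^2\le p'Qp\le3n\|p\|_\pi^2\qquad\text{for all }p \tag{A.1}$$

whenever $\pi$ is near $\pi_0$. Condition (A.1) is convex in $Q$. A smooth partition of unity therefore gives a smooth map $Q(\pi)$ that satisfies it everywhere.

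Property Q1 follows from the left inequality in (A.1). Property Q2 follows from the right one, because $|v|^2\le|X||v|_X^2$ and $|r(u,\zeta,\xi)|/|\xi-\zeta|$ is bounded on compact sets.

In the situation of Q3 we have $\lambda_{\min}(X_\nu)\to0$, so it suffices to show that $q_{\pi_\nu}(p)\to0$ for $\pi_\nu:=(u_\nu,R,\zeta_\nu,X_\nu)$. Otherwise there are $\delta>0$ and, along a subsequence, nonzero vectors $v_\nu\to v$ with

$$\big(p'r(u_\nu,\zeta_\nu,\zeta_\nu+v_\nu)\big)^2\ge\delta|v_\nu|^2_{X_\nu}\ge\frac{\delta\,|v_\nu|^2}{\sup_\nu|X_\nu|}. \tag{A.2}$$

If $v$ were zero, the left side would be $o(|v_\nu|^2)$. Hence $v\ne0$, and (A.2) gives $p'r(u,\zeta,\zeta+v)\ne0$. But (A.2) also bounds $|v_\nu|_{X_\nu}$, so $v\in\operatorname{Im}X$ by (1.4). This contradicts the assumption that $p'f(u,\cdot)$ is affine on $\zeta+\operatorname{Im}X$.

Finally, let $f$ be polynomial in $x$ and put $v:=\xi-\zeta$. Then

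$$r=\sum_{i=2}^\kappa F_iv^{\otimes i},\qquad (v^{\otimes i})'\Sigma_iv^{\otimes i}=i|v|^{2i-2}|v|_X^2 .$$

Since $|v|\le2R$, the Cauchy–Schwarz inequality gives Q1 for (2.1). For each position of the factor $X$ we have

$$\Sigma_i^{-1}\le I\otimes\cdots\otimes X\otimes\cdots\otimes I .$$

This gives Q2. It also shows that, as $X_\nu\to X$, every limit point of the corresponding matrices $\Sigma_i^{-1}$ has its image in $(\operatorname{Im}X)^{\otimes i}$. If $p'f(u,\cdot)$ is affine on $\zeta+\operatorname{Im}X$, then $p'F_i$ vanishes on that space for all $i\ge2$. Hence Q3 holds. ∎
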